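# On exact criteria for the equivalence of relaxations of optimal control problems on the half-line

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A nonconvex control problem can be relaxed by Γ-regularization [11], by Young measures [12] or by convex combinations [2]. For comparisons on bounded time domains see [5, 19, 20]. For unbounded time domains and control sets, Dikariev and Pickenhain [9] state that the three relaxations are equivalent if the data are Carathéodory functions and the cost is superlinear in the control.

That statement needs a further hypothesis relating cost and dynamics. Example 6.1 meets the assumptions of [9], yet two of the minima are 0 and 2. The classical remedy is Cesari's condition that the cost grow faster than the velocity [5]. In the calculus of variations it has been weakened to slow growth conditions that keep the convex hull of the epigraph closed [4, 8]. Related comparisons of optimal values are given in [16] and, on the half-line, in [18].

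We replace growth conditions by exact criteria. Call a velocity *defective* if no convex combination of controls realizes it at its Γ-regularized cost. For nonnegative costs we prove the following.

1. For Borel data, equivalence survives the addition of every nonnegative Carathéodory state cost if and only if no admissible trajectory has defective velocities on a set of positive measure (Theorem 3.3).
2. Let the data be locally Lipschitz in the state, uniformly in the control. Then equivalence survives every locally Lipschitz state perturbation if and only if no multiplier arc supports defective velocities on a set of positive measure (Theorem 4.4, with the terms of Definitions 2.3 and 2.4). This is the main result. It needs no growth, continuity in the control, stability or controllability. It can apply even when every nonzero velocity is defective at all times.
3. For globally Lipschitz data with a dominating discount, and with the usual semicontinuity and coercivity in the control, linear growth with slope above an explicit function $K(t)$ suffices. No smaller multiple of $K$ does (Theorem 5.2, Example 6.2).

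The necessity statements concern families of perturbed problems. For a single problem the conditions are only sufficient. If the Lipschitz constants are unbounded in the control, only Section 3 applies.

The lemmas of Section 3 are classical in substance. The key step, Lemma 4.2, is a half-line version, for nonclosed velocity sets, of the alternative between controllability and extremality of Warga and Kaskosz [22, 15]; see also [17]. Its proof combines Clarke's use of Ekeland's principle [6] with the backward construction of Ingalls, Sontag and Wang [13]. The idea that necessary conditions can replace coercivity appears in [7]. Costate bounds under a dominating discount go back to [1].

**Definition 1.1** ([9]) Two minimization problems with real objectives are **equivalent** if to every admissible element of either one there corresponds an admissible element of the other with no greater cost.

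Equivalent problems have the same infimum, and either both attain it or neither does. The problem to be relaxed is

$$
\int_\Omega r(t,x,u)\,dt\to\text{Min},\qquad \dot x=f(t,x,u),\quad u(t)\in U,\quad x\in X,\quad x(0)=x_0. \tag{P}
$$

Here $\Omega=(0,\infty)$ and $U\subseteq\mathbb R^m$ is a nonempty Borel set. The functions $f$ and $r$ are Borel on $\Omega\times\mathbb R^n\times U$, with values in $\mathbb R^n$ and $[0,\infty)$. Local properties in time refer to compact subsets of $[0,\infty)$. The space $X=W^{1,n}_p(\Omega,\nu)$ consists of the locally absolutely continuous $x$ with $x,\dot x\in L^p(\nu\,dt)$, where $1\le p<\infty$ and $\nu>0$ is locally integrable.

## 2. Preliminaries

Let $E^n\subset\mathbb R^{n+1}$ be the standard simplex. A **mixture** is an element $z=(\lambda,u)\in E^n\times U^{n+1}$. We put $f(t,\xi,z)=\sum_i\lambda_if(t,\xi,u_i)$, and likewise for $r$. Points of $U$ are regarded as mixtures. Let

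$$
g(t,\xi,\eta)=\inf\{r(t,\xi,v)\mid v\in U,\ f(t,\xi,v)=\eta\},
$$

and let $g^{**}$ be its Γ-regularization in $\eta$. The three relaxations minimize

$$
J_G(x)=\int_\Omega g^{**}(t,x,\dot x)\,dt, \tag{PRG}
$$

$$
J_C(x,z)=\int_\Omega r(t,x,z)\,dt\quad\text{subject to }\dot x=f(t,x,z), \tag{PRC}
$$

$$
J_Y(x,\mu)=\int_\Omega\langle\mu_t,r(t,x,\cdot)\rangle\,dt\quad\text{subject to }\dot x=\langle\mu_t,f(t,x,\cdot)\rangle. \tag{PRY}
$$

Admissibility always includes $x\in X$, $x(0)=x_0$ and finite cost. The mixture $z(t)$ is measurable in $t$. The family $(\mu_t)$ is a measurable family of probability measures on $U$, and $f(t,x(t),\cdot)$ is $\mu_t$-integrable for a.e. $t$.

Put $P(t,\xi)=\{(f,r)(t,\xi,v)\mid v\in U\}$. By [11, Ch. I, Prop. 3.2],

$$
\operatorname{epi}g^{**}(t,\xi,\cdot)=\operatorname{cl}\big(\operatorname{co}P(t,\xi)+\{0\}\times[0,\infty)\big). \tag{2.1}
$$

Measurable functions of $t$ are replaced by Borel representatives when needed.

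**Lemma 2.1** ([3, Thms. III.22, III.23]) *The projection to $\Omega$ of a Borel set $S\subseteq\Omega\times\mathbb R^d$ is Lebesgue measurable, and on it there is a measurable function with graph in $S$.*

**Lemma 2.2** *Fix $(t,\xi)$ and omit it from the notation.*

*(a) Every mixture satisfies $g^{**}(f(z))\le r(z)$. If $(\eta,c)\in\operatorname{co}P$, some mixture satisfies $f(z)=\eta$ and $r(z)\le c$.*

*(b) If $g^{**}(\eta)<\infty$, there are mixtures with $(f(z_k),r(z_k))\to(\eta,g^{**}(\eta))$.*

**Proof** (a) The first claim follows from (2.1). For the second, write $(\eta,c)$ as a finite convex combination of points of $P$. Minimize the cost over all nonnegative weights on these points with sum 1 and mean velocity $\eta$. There are $n+1$ equations, so a minimizing vertex has at most $n+1$ nonzero weights.

(b) By (2.1) and (a) we can achieve $f(z_k)\to\eta$ and $\limsup r(z_k)\le g^{**}(\eta)$. Lower semicontinuity of $g^{**}$ gives $\liminf r(z_k)\ge g^{**}(\eta)$. □

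Thus $g^{**}(\eta)=\sup_k\inf\{r(z)\mid |f(z)-\eta|<1/k\}$. By Lemma 2.1, $g^{**}(t,x(t),w(t))$ is measurable whenever $x$ and $w$ are.

**Definition 2.3** A velocity $\eta$ is **defective** at $(t,\xi)$ if $g^{**}(t,\xi,\eta)<\infty$ and no mixture satisfies $(f,r)(t,\xi,z)=(\eta,g^{**}(t,\xi,\eta))$.

A **path** is a pair $(x,w)$ with $x\in X$, $x(0)=x_0$, $w$ measurable and $g^{**}(t,x,w)$ integrable. It is **defective** if $w(t)$ is defective at $(t,x(t))$ on a set of positive measure. An admissible $x$ of (PRG) is identified with the path $(x,\dot x)$.

The set of defective times is measurable by Lemma 2.1.

**Definition 2.4** Put $H(t,\xi,q_0,q)=\sup_{v\in U}\{q\cdot f(t,\xi,v)-q_0r(t,\xi,v)\}$. A **multiplier** of a path $(x,w)$ is a pair $(q_0,q(\cdot))$ with

$$
q(t)\cdot w(t)-q_0\,g^{**}(t,x(t),w(t))=H(t,x(t),q_0,q(t))\quad\text{a.e. on }\Omega. \tag{2.2}
$$

We require that either $q_0=1$ and $q$ is locally absolutely continuous, or $q_0=0$ and $q$ is locally Lipschitz without zeros.

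A **state perturbation** is a pair of Borel functions $a(t,\xi)\in\mathbb R^n$ and $h(t,\xi)\in[0,\infty)$. It replaces $(f,r)$ by $(f+a,r+h)$.

By (2.1), the inequality "$\le$" in (2.2) always holds. A state perturbation turns $g^{**}$ into $g^{**}(t,\xi,\eta-a)+h$. Hence an admissible $x$ of the perturbed (PRG) gives a path $(x,\dot x-a(t,x))$ of the unperturbed data, with the same defective times and the same multipliers. We use this correspondence without further mention.

We also need the nonsmooth maximum principle, in which $\partial$ denotes the generalized gradient. The case of a free left end follows by reversing time.

**Lemma 2.5** ([6, Thm. 5.2.1]) *Let $i$ range over a finite set. Let $Y_i(t,y)$ be measurable in $t\in[0,T]$ and Lipschitz in $y$ with an integrable constant, with $Y_i(\cdot,0)$ integrable. Let $L_i(t)$ be bounded and measurable, and let $G$ be Lipschitz. Suppose that $(y,\alpha)$ minimizes*

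$$
G(y(T_1))+\int_0^TL_{\alpha(t)}(t)\,dt\quad\text{subject to }\dot y=Y_{\alpha(t)}(t,y),
$$

*where the end $T_1\in\{0,T\}$ is free and $y$ is prescribed at the other end. Then there is an absolutely continuous $\zeta$ such that:*

- *$-\dot\zeta\in\partial_y(\zeta\cdot Y_{\alpha(t)})(t,y(t))$ a.e.;*
- *$\alpha(t)$ maximizes $\zeta(t)\cdot Y_i(t,y(t))-L_i(t)$ over $i$, a.e.;*
- *$\zeta(0)\in\partial G(y(0))$ if $T_1=0$, and $-\zeta(T)\in\partial G(y(T))$ if $T_1=T$.*

## 3. Equivalence for measurable data

The arguments of this section hold for any open time domain and any class of locally absolutely continuous trajectories.

**Lemma 3.1** *(PRY) and (PRC) are equivalent, by maps that preserve the trajectory.*

**Proof** A mixture defines the measure $\sum_i\lambda_i\delta_{u_i}$. Conversely, let $(x,\mu)$ be admissible. An integrable random vector with values in a convex subset of $\mathbb R^{n+1}$ has its mean in that subset [21]. Hence $(\dot x(t),\langle\mu_t,r\rangle)\in\operatorname{co}P(t,x(t))$ a.e. Lemmas 2.2(a) and 2.1 give a measurable mixture with the same velocity and no greater running cost. □

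**Lemma 3.2** *(a) If $(x,z)$ is admissible for (PRC), then $x$ is admissible for (PRG) and $J_G(x)\le J_C(x,z)$. The inequality is strict if $x$ is defective.*

*(b) If $x$ is admissible for (PRG) and not defective, then $J_C(x,z)=J_G(x)$ for some admissible $(x,z)$.*

**Proof** For (a), integrate the inequality of Lemma 2.2(a), which is strict at defective times. For (b), select the realizing mixtures by Lemma 2.1. □

**Theorem 3.3** *The following are equivalent.*

*(i) No admissible solution of (PRG) is defective.*

*(ii) For every Carathéodory function $h(t,\xi)\ge0$, the three relaxations of the data $(f,r+h)$ are equivalent.*

**Proof** Property (i) passes to $(f,r+h)$, so (ii) follows from Lemmas 3.1 and 3.2.

Conversely, let $\bar x$ be admissible and defective. Enumerate the rationals as $t_j$ and put

$$
b(t)=\sum_j2^{-j}|t-t_j|^{-1/2}\,\mathbf 1_{\{0<|t-t_j|<1\}}.
$$

This function is integrable, and we redefine it as 0 where it is infinite. Its square is integrable on no interval. With $h=b(t)^2|\xi-\bar x(t)|$, every trajectory other than $\bar x$ has infinite cost. By Lemma 3.2(a), no admissible element of (PRC) has cost at most $J_G(\bar x)$. □

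To relate defects to growth, consider the following condition at a point $(t,\xi)$:

$$
U\text{ is closed},\quad f(t,\xi,\cdot)\text{ is continuous},\quad r(t,\xi,\cdot)\text{ is l.s.c.},\quad r(t,\xi,v)\to\infty\text{ as }|v|\to\infty. \tag{C}
$$

The **growth slope** is $\sigma(t,\xi)=\liminf_{|v|\to\infty}r(t,\xi,v)/|f(t,\xi,v)|$, with $\sigma=\infty$ if $U$ is bounded.

**Lemma 3.4** *Let (C) hold at $(t,\xi)$ and let $g^{**}(\eta)<\infty$. Then $\eta$ is not defective if $\sigma=\infty$, or if $q\cdot\eta-g^{**}(\eta)=H(1,q)$ for some $q$ with $|q|<\sigma$.*

**Proof** Take $z_k=(\lambda^k,u^k)$ from Lemma 2.2(b). Along a subsequence, $\lambda^k$ converges, and each $u_i^k$ either converges in $U$ or escapes to infinity.

Let $i$ be an escaping index. The sequence $\lambda_i^kr(u_i^k)$ is bounded, so $\lambda_i^k\to0$. We claim that also $\lambda_i^kf(u_i^k)\to0$. This is immediate if $\sigma=\infty$. In the second case, the function $\Delta=H(1,q)-q\cdot f+r$ is nonnegative on $U$, and $\sum_j\lambda_j^k\Delta(u_j^k)\to0$. Since $|q|<\sigma$ and $r\to\infty$, there is $c>0$ with $\Delta(v)\ge c|f(v)|$ for large $|v|$. The claim follows.

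The limits of the remaining atoms form a mixture with $f(z)=\eta$ and $r(z)\le g^{**}(\eta)$. Equality holds by Lemma 2.2(a). □

So (C) and $\sigma=\infty$, for a.e. $t$ and all $\xi$, imply equivalence. This is Cesari's case. It contains the statement of [9] for $r\ge0$ under the added hypothesis $|f|\le C(t,\xi)(1+|v|)$.

## 4. Equivalence for Lipschitz data

**Definition 4.1** Let $\kappa\ge0$ be locally bounded and $\ell\ge0$ locally integrable, both Borel. The data have **bounds** $(\kappa,\ell)$ on $D\subseteq\Omega\times\mathbb R^n$ if, for a.e. $t$, all $v\in U$ and all $(t,\xi),(t,\xi')\in D$,

$$
|f(t,\xi,v)-f(t,\xi',v)|\le\kappa(t)|\xi-\xi'|,\qquad |r(t,\xi,v)-r(t,\xi',v)|\le\ell(t)|\xi-\xi'|. \tag{4.1}
$$

The bounds are **global** if $D=\Omega\times\mathbb R^n$. The data are **locally Lipschitz** if they have bounds $(\kappa_j,\ell_j)$ on $\Omega\times\{|\xi|\le j\}$ for every $j\in\mathbb N$. The same terms apply to state perturbations $(a,h)$.

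Locally Lipschitz data have bounds on the **tube** $\{|\xi-x(t)|\le1\}$ of any $x\in X$. We write $\Lambda(t)=\int_0^t\kappa$.

The next lemma does not assume that $\bar x$ is optimal for (PRG), or that any of the problems has an optimal solution.

**Lemma 4.2** *Let $\bar x$ be admissible for (PRG), and let the data have bounds $(\kappa,\ell)$ on its tube. Suppose that $J_G(\bar x)\le J_C(x,z)$ for every admissible $(x,z)$ of (PRC). Then $\bar x$ has a multiplier with*

$$
|\dot q|\le\kappa|q|+q_0\ell\quad\text{a.e.} \tag{4.2}
$$

**Proof** Put $\bar c(t)=g^{**}(t,\bar x,\dot{\bar x})$ and $\bar J=\int_\Omega\bar c$. In $f$ and $r$, replace $\xi$ by its nearest point in the closed unit ball about $\bar x(t)$. The bounds become global, and the data do not change on the tube. We shall apply the hypothesis only to trajectories in the tube.

*Step 1: a finite control system.* Choose a function $0<\varepsilon\le1$, constant on each interval $[j-1,j)$, such that $d(t)=\int_t^\infty\varepsilon(\tau)e^{\Lambda(\tau)-\Lambda(t)}d\tau$ satisfies

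$$
d\le1,\qquad \int_\Omega(\varepsilon+\ell d)\,dt\le1,\qquad \varepsilon+(1+\kappa)d\in L^p(\nu\,dt). \tag{4.3}
$$

The $j$-th value of $\varepsilon$ contributes to $d$ a bounded function supported in $[0,j]$ and proportional to that value. So its contribution to each of the three norms can be made at most $2^{-j}$, and (4.3) can be achieved.

Next choose measurable controls $v_1,v_2,\dots$ such that the points $(f,r)(t,\bar x(t),v_i(t))$ are dense in $P(t,\bar x(t))$ for a.e. $t$. For this, use Lemma 2.1 to select, for each rational ball, a control whose image lies in the ball whenever possible.

Fix $k\in\mathbb N$ and $\theta\in(0,1)$. Lemmas 2.2(b) and 2.1 give a measurable mixture $z_0$ with

$$
|f(t,\bar x,z_0)-\dot{\bar x}|+|r(t,\bar x,z_0)-\bar c|\le\theta\varepsilon\quad\text{a.e.} \tag{4.4}
$$

For $1\le i\le k$, set $z_i(t)=v_i(t)$ if

$$
|f(t,\bar x,v_i)-\dot{\bar x}|+|r(t,\bar x,v_i)-\bar c|\le k,
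$$

and $z_i(t)=z_0(t)$ otherwise. Write $(F_i,R_i)(t,\xi)=(f,r)(t,\xi,z_i(t))$.

Let $\mathcal A$ be the set of measurable $\alpha:\Omega\to\{0,\dots,k\}$ that vanish for $t>k$, modulo null sets. It is complete in the metric $\operatorname{dist}(\alpha,\alpha')=\operatorname{meas}\{\alpha\ne\alpha'\}$.

If $x$ solves $\dot x=F_{\alpha(t)}(t,x)$ and $\delta=x-\bar x$, then

$$
|\dot\delta|\le\kappa|\delta|+\theta\varepsilon+k\mathbf 1_{\{\alpha\ne0\}},\qquad
R_{\alpha(t)}(t,x)\le\bar c+\ell|\delta|+\theta\varepsilon+k\mathbf 1_{\{\alpha\ne0\}}. \tag{4.5}
$$

*Step 2: solving backward from infinity.* Let $y_N$ solve $\dot y=F_0(t,y)$ with $y_N(N)=\bar x(N)$. By (4.5) and Gronwall's lemma, $|y_N-\bar x|\le\theta d$ on $[0,N]$. A subsequence of $y_N(0)$ converges. By continuous dependence we obtain a solution $y$ with $|y-\bar x|\le\theta d$ on $[0,\infty)$.

For $\alpha\in\mathcal A$, let $x_\alpha$ solve $\dot x=F_{\alpha(t)}(t,x)$ with $x_\alpha(k)=y(k)$, and put $I(\alpha)=\int_\Omega R_{\alpha(t)}(t,x_\alpha)\,dt$. Then $x_\alpha=y$ on $[k,\infty)$, and

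$$
|x_\alpha-\bar x|\le\theta+ke^{\Lambda(k)}\operatorname{dist}(\alpha,0)\quad\text{on }[0,k]. \tag{4.6}
$$

From (4.3), (4.5) and (4.6) we get $x_\alpha\in X$, $I(\alpha)<\infty$ and $I(0)\le\bar J+\theta$. On $[0,k]$ the $x_\alpha$ are uniformly bounded, and $F_i,R_i$ are integrably bounded on bounded sets. Gronwall's lemma therefore shows that $x_\alpha(0)$ and $I(\alpha)$ are continuous on $\mathcal A$.

*Step 3: penalizing the initial condition.* Put

$$
\Phi(\alpha)=\max\{|x_\alpha(0)-x_0|,\ I(\alpha)-\bar J+\theta\}.
$$

This function is continuous and nonnegative, and $\Phi(0)\le2\theta$. Let $\gamma=\sqrt{2\theta}$. Ekeland's principle [10] gives $\alpha_k$ with $\operatorname{dist}(\alpha_k,0)\le\gamma$ that minimizes $\Phi+\gamma\operatorname{dist}(\cdot,\alpha_k)$ on $\mathcal A$.

We take $\theta=\theta_k$ so small that $\gamma\le2^{-k}$ and $\theta+ke^{\Lambda(k)}\gamma\le1/k$. Then $x_k:=x_{\alpha_k}$ stays in the tube, and $|x_k-\bar x|\le1/k$ on $[0,k]$.

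If $\Phi(\alpha_k)$ were zero, $x_k$ with the mixture $z_{\alpha_k(t)}(t)$ would be admissible for the original (PRC), with cost at most $\bar J-\theta$. The hypothesis excludes this, so $\Phi(\alpha_k)>0$.

*Step 4: approximate multipliers.* On $[0,k]$ add a state $x^0$ with $\dot x^0=R_{\alpha(t)}(t,x)$ and $x^0(k)=0$. Then $\Phi(\alpha)=G(x(0),x^0(0))$, where

$$
G(\xi,\xi^0)=\max\{|\xi-x_0|,\ C-\xi^0\}
$$

and $C$ does not depend on $\alpha$. Where $G>0$, every subgradient of $G$ has the form $((1-s)e,-s)$ with $0\le s\le1$ and $|e|=1$.

Apply Lemma 2.5 with a free left end and $L_i(t)=\gamma\mathbf 1_{\{i\ne\alpha_k(t)\}}$. The dynamics do not involve $x^0$, so the costate has the form $(q_k,-s_k)$ with $s_k\in[0,1]$ constant. It satisfies

$$
s_k+|q_k(0)|=1,\qquad |\dot q_k|\le\kappa|q_k|+s_k\ell. \tag{4.7}
$$

For a.e. $t\le k$ with $\alpha_k(t)=0$, and all $i\le k$, the maximum condition gives

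$$
q_k\cdot F_0(t,x_k)-s_kR_0(t,x_k)\ \ge\ q_k\cdot F_i(t,x_k)-s_kR_i(t,x_k)-2^{-k}. \tag{4.8}
$$

*Step 5: the limit.* By (4.7), the $q_k$ are bounded and equicontinuous on compact intervals. Along a subsequence, $s_k\to s$ and $q_k\to q$ locally uniformly. The integrated form of (4.7) passes to the limit. Hence $q$ is locally absolutely continuous, $s+|q(0)|=1$ and $|\dot q|\le\kappa|q|+s\ell$.

We have $\sum_k\operatorname{dist}(\alpha_k,0)<\infty$. So for a.e. $t$, $\alpha_k(t)=0$ for all large $k$. For fixed $i$ and a.e. $t$, also $z_i(t)=v_i(t)$ for all large $k$. Using (4.1) and (4.4) in (4.8), we obtain

$$
q\cdot\dot{\bar x}-s\bar c\ \ge\ q\cdot f(t,\bar x,v_i)-s\,r(t,\bar x,v_i)\quad\text{a.e., for all }i.
$$

By density, the left side is at least $H(t,\bar x,s,q)$, and hence equal to it.

If $s>0$, then $(1,q/s)$ is the required multiplier. If $s=0$, then $|q(0)|=1$ and $|\dot q|\le\kappa|q|$. In that case $q$ is locally Lipschitz without zeros, and $(0,q)$ is the required multiplier. □

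For the converse we turn a multiplier into a perturbation that destroys equivalence. We set $q/|q|=0$ where $q=0$.

**Lemma 4.3** *Let $(\bar x,w)$ be a defective path with multiplier $(q_0,q)$. Let $\omega_f,\omega_r\ge0$ be Borel functions of $(t,\xi)$ that vanish at $\xi=\bar x(t)$ and satisfy*

$$
|f(t,\xi,v)-f(t,\bar x(t),v)|\le\omega_f(t,\xi),\qquad |r(t,\xi,v)-r(t,\bar x(t),v)|\le\omega_r(t,\xi)
$$

*for a.e. $t$ and all $\xi,v$. Let $\hat\kappa,\hat\ell\ge0$ and $M>0$ be Borel functions of $t$ with*

$$
\Delta:=\hat\kappa|q|+q_0\hat\ell-|\dot q|>0\ \text{ a.e.},\qquad |q|\le M,\qquad \int_T^\infty\frac{\hat\ell}{M}\,dt=\infty\ \text{ for all }T.
$$

*Then (PRG) and (PRC) are not equivalent after the state perturbation*

$$
a=\dot{\bar x}-w-\big(\omega_f+\hat\kappa|\xi-\bar x|\big)\frac q{|q|},\qquad h=\omega_r+\hat\ell\,|\xi-\bar x|.
$$

**Proof** Put $\bar c=g^{**}(t,\bar x,w)$. The trajectory $\bar x$ is admissible for the perturbed (PRG), with cost $\int\bar c$. Suppose that $(x,z)$ is admissible for the perturbed (PRC), with running cost $c$ and $\int c\le\int\bar c$. Let $\delta=x-\bar x$. By (2.2),

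$$
q\cdot(\dot x-a)-q_0(c-h)\le H(t,x,q_0,q)\le q\cdot w-q_0\bar c+|q|\omega_f+q_0\omega_r .
$$

Substituting $a$ and $h$ gives $q\cdot\dot\delta+(\hat\kappa|q|+q_0\hat\ell)|\delta|\le q_0(c-\bar c)$. Since $\delta(0)=0$, integration by parts yields

$$
q(T)\cdot\delta(T)+\int_0^T\Delta|\delta|\,dt\le q_0\int_0^T(c-\bar c)\,dt. \tag{4.9}
$$

The function $\hat\ell|\delta|\le c$ is integrable, so the assumption on $\hat\ell/M$ forces $\liminf_{T\to\infty}M(T)|\delta(T)|=0$. Letting $T\to\infty$ along a suitable sequence in (4.9), we get $\int_\Omega\Delta|\delta|\le0$. Thus $x=\bar x$.

It follows that $f(t,\bar x,z)=w$ and $c=r(t,\bar x,z)\ge\bar c$, with strict inequality at the defective times. This contradicts $\int c\le\int\bar c$. □

**Theorem 4.4** *Let the data be locally Lipschitz.*

*(a) For each admissible solution of (PRG), fix bounds on its tube. If no defective admissible solution has a multiplier satisfying (4.2), then (PRG), (PRC) and (PRY) are equivalent and have the same optimal trajectories.*

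*(b) The three relaxations are equivalent after every locally Lipschitz state perturbation if and only if no defective path has a multiplier.*

**Proof** (a) Let $\bar x$ be admissible for (PRG). Either some admissible element of (PRC) is strictly cheaper, or Lemma 4.2 applies. In the latter case $\bar x$ is not defective, and Lemma 3.2(b) realizes it at equal cost. With Lemmas 3.2(a) and 3.1 this proves equivalence.

If $\bar x$ is optimal for (PRG), Lemma 3.2(a) excludes the first case, so $\bar x$ is an optimal trajectory of (PRC). The converse follows from Lemma 3.2(a) and the equality of the infima. Lemma 3.1 covers (PRY).

(b) For sufficiency, apply (a) to the perturbed data.

For necessity, let $(\bar x,w)$ be a defective path with multiplier $(q_0,q)$. We may assume that $\kappa_j$ and $\ell_j$ increase with $j$. Let $j(t,\tau)$ be the least integer greater than $|\bar x(t)|+\tau$, and put

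$$
\omega_f(t,\xi)=\int_0^{|\xi-\bar x(t)|}\kappa_{j(t,\tau)}(t)\,d\tau,\qquad
\omega_r(t,\xi)=\int_0^{|\xi-\bar x(t)|}\ell_{j(t,\tau)}(t)\,d\tau .
$$

Integrating along the segment from $\bar x(t)$ to $\xi$ gives the estimates required in Lemma 4.3. Let $M=1+|q|$ and choose

$$
(\hat\kappa,\hat\ell)=(0,\ M+|\dot q|)\ \text{ if }q_0=1,\qquad
(\hat\kappa,\hat\ell)=(1+|\dot q|/|q|,\ M)\ \text{ if }q_0=0 .
$$

In both cases Lemma 4.3 applies, $\hat\kappa$ is locally bounded and $\hat\ell$ is locally integrable. Since $\bar x$ is locally bounded, the resulting perturbation is locally Lipschitz. □

## 5. Equivalence under a dominating discount

We now prescribe the Lipschitz constants and assume

$$
\ell>0,\qquad \int_\Omega\ell e^{\Lambda}\,dt<\infty,\qquad (1+\kappa)e^{\Lambda}\in L^p(\nu\,dt). \tag{D}
$$

Then constant functions belong to $X$. The function

$$
K(t)=\int_t^\infty\ell(\tau)e^{\Lambda(\tau)-\Lambda(t)}\,d\tau
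$$

is positive and decreasing, and $-\dot K=\kappa K+\ell$.

**Lemma 5.1** *If the bounds in Lemma 4.2 are global and satisfy (D), the multiplier can be chosen with $q_0=1$ and $|q|\le K$, in addition to (4.2).*

**Proof** Leave the data unchanged and keep Step 1 of that proof. This time let $x_\alpha$ solve $\dot x=F_{\alpha(t)}(t,x)$ with $x_\alpha(0)=x_0$, and let $I(\alpha)$ be its cost. By (4.5),

$$
|x_\alpha-\bar x|\le e^{\Lambda}\big(\theta+k\operatorname{dist}(\alpha,0)\big)\quad\text{on }\Omega .
$$

By (D), (4.3) and (4.5), each $x_\alpha$ with its mixture is admissible for (PRC). Hence $I\ge\bar J$ on $\mathcal A$. Also $I(0)\le\bar J+\gamma^2$, where now $\gamma^2=\theta(1+K(0))$.

Let $W(\xi)$ be the cost on $[k,\infty)$ of the solution of $\dot x=F_0(t,x)$ with $x(k)=\xi$. By Gronwall's lemma, $W$ is finite and Lipschitz with constant $K(k)$. In particular,

$$
I(\alpha)=\int_0^kR_{\alpha(t)}(t,x_\alpha)\,dt+W(x_\alpha(k))
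$$

is continuous on $\mathcal A$.

Choose $\theta$ so that $\gamma\le2^{-k}$ and $e^{\Lambda(k)}(\theta+k\gamma)\le1/k$. Ekeland's principle gives $\alpha_k$ with $\operatorname{dist}(\alpha_k,0)\le\gamma$ that minimizes $I+\gamma\operatorname{dist}(\cdot,\alpha_k)$. Apply Lemma 2.5 with $x^0(0)=0$, a free right end and $G=\xi^0+W(\xi)$. We obtain (4.8) with

$$
s_k=1,\qquad |q_k(k)|\le K(k),\qquad |\dot q_k|\le\kappa|q_k|+\ell .
$$

Gronwall's lemma, applied backward, gives $|q_k|\le K$ on $[0,k]$. Now pass to the limit as in Step 5. □

**Theorem 5.2** *Let $(\kappa,\ell)$ satisfy (D).*

*(a) Let the data have global bounds $(\kappa,\ell)$. If (C) and $\sigma(t,\xi)>K(t)$ hold for a.e. $t$ and all $\xi$, then the three relaxations are equivalent.*

*(b) Let $f$ and $r$ be independent of $\xi$. Then the following are equivalent.*

*(i) For every $\theta\in(0,1)$, the three relaxations are equivalent after every state perturbation with global bounds $(\kappa,\theta\ell)$.*

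*(ii) There is no defective path with a multiplier $(1,q)$ such that, for some $\theta\in(0,1)$,*

$$
|q|\le\theta K,\qquad |\dot q|\le\kappa|q|+\theta\ell\quad\text{a.e.} \tag{5.1}
$$

**Proof** (a) Argue as in Theorem 4.4(a), using Lemma 5.1. The multiplier satisfies $|q|\le K<\sigma$, so the trajectory is not defective by Lemma 3.4.

(b) The same argument, with Lemma 5.1 for the bounds $(\kappa,\theta\ell)$, shows that (ii) implies (i).

If (ii) fails, choose $\theta'\in(\theta,1)$. We apply Lemma 4.3 with

$$
\omega_f=\omega_r=0,\qquad \hat\kappa=\kappa,\qquad \hat\ell=\theta'\ell,\qquad M=K.
$$

Here $\Delta\ge(\theta'-\theta)\ell>0$. The function $N(t)=\int_t^\infty\ell e^\Lambda$ tends to zero and satisfies $\ell/K=-\dot N/N$. Hence $\int_T^\infty\ell/K=\infty$ for all $T$. The resulting perturbation has global bounds $(\kappa,\theta'\ell)$, so (i) fails. □

For discounted autonomous data the criterion reduces to one number. Let $f=\varphi(v)$ and $r=e^{-\rho t}L(v)$, with $\varphi$ and $L\ge0$ Borel. Then $g^{**}=e^{-\rho t}\hat L(\eta)$ for a convex function $\hat L$, and the set of defective velocities does not depend on $(t,\xi)$. Put

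$$
\sigma_*=\inf\{|\pi|\mid \pi\in\partial\hat L(\eta),\ \eta\text{ defective}\},\qquad \inf\emptyset=\infty .
$$

**Corollary 5.3** *For these data, let $0\le\kappa<\rho$ and $b>0$ be constants, and let $\nu=e^{-\beta t}$ with $\beta>p\kappa$. Consider state perturbations with global bounds $(\kappa,be^{-\rho t})$.*

- *If $b<(\rho-\kappa)\sigma_*$, the three relaxations are equivalent after each of them.*
- *If $b>(\rho-\kappa)\sigma_*$, equivalence fails after one of them.*

**Proof** Condition (D) holds, and $K=be^{-\rho t}/(\rho-\kappa)$. For $q_0=1$, equation (2.2) says that $e^{\rho t}q(t)\in\partial\hat L(w(t))$.

In the first case, the multiplier of Lemma 5.1 satisfies $e^{\rho t}|q|<\sigma_*$. So its trajectory is not defective, and we conclude as in Theorem 4.4(a).

In the second case, choose a defective $\eta$, a subgradient $\pi\in\partial\hat L(\eta)$ and $\theta\in(0,1)$ with $(\rho-\kappa)|\pi|\le\theta b$. The constant path $(x_0,\eta)$ has the multiplier $(1,e^{-\rho t}\pi)$, which satisfies (5.1). Apply Theorem 5.2(b). □

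We make no claim for $b=(\rho-\kappa)\sigma_*$.

## 6. Examples

**Example 6.1** Superlinear growth in the control does not imply equivalence. Let $n=2$, $U=\mathbb R$, $p=2$, $\nu=e^{-t}$, $x_0=0$ and

$$
f(t,\xi,v)=(v^3-1,\ \xi_2+v^2),\qquad r(t,\xi,v)=e^{-t}(v^2+\xi_1^2).
$$

The data are smooth, and condition (G) of [9] holds with $\Psi(t,z)=e^{-t}z^2$.

At $\xi=0$, give weight $N^{-3}$ to $v=N$ and the remaining weight to $v=0$. This mixture has velocity $(0,1/N)$ and cost $e^{-t}/N$. Hence $g^{**}(t,0,0)=0$, and $x\equiv0$ solves (PRG) with value 0.

In (PRC) we have

$$
x_2(t)=e^t\int_0^te^{-\tau}\sum_i\lambda_iu_i^2\,d\tau .
$$

This belongs to $L^2(e^{-t}dt)$ only if $\sum_i\lambda_iu_i^2=0$ a.e. Then $x_1=-t$, so the minimum of (PRC), and of (PRY), is $\int_0^\infty t^2e^{-t}dt=2$.

Thus [9, Lemma 3.3] fails as stated. The representation used in its proof requires superlinear growth of $g$ in $\eta$, whereas (G) gives growth in $v$.

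**Example 6.2** Let $U=\mathbb R^n$ and

$$
f=v,\qquad r=\sigma(t)\big(|v|+1-e^{-|v|^2}\big),
$$

where $\sigma$ is positive and continuous on $[0,\infty)$. Condition (C) holds with growth slope $\sigma(t)$.

Mixing $0$ with large multiples of $\eta$ shows that $g^{**}=\sigma(t)|\eta|$. Since $r>\sigma|v|$ for $v\ne0$, every $\eta\ne0$ is defective. So no result that relies on a closed convex hull of the epigraph applies. There are no multipliers with $q_0=0$, and a multiplier $(1,q)$ satisfies $|q|=\sigma$ a.e. on $\{w\ne0\}$. We consider three choices of $\sigma$.

(a) Let $\sigma$ be locally absolutely continuous with $|\dot\sigma|>\kappa\sigma+\ell$ a.e. The derivatives of $|q|$ and $\sigma$ agree a.e. on $\{|q|=\sigma\}$, so (4.2) makes this set negligible. By Theorem 4.4(a), the relaxations are equivalent after every perturbation with global bounds $(\kappa,\ell)$. This holds for every weight $\nu$, without (D).

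(b) Let $\sigma$ have a finite approximate derivative almost nowhere. Such continuous functions exist by [14]. Then $\sigma$ agrees with any locally absolutely continuous function only on a null set. By Theorem 4.4(b), equivalence holds after every locally Lipschitz state perturbation. However, for $x_0=0$ every nonzero $x\in C_c^\infty(\Omega;\mathbb R^n)$ is admissible and defective. By Theorem 3.3, some Carathéodory state cost destroys equivalence. The two criteria are therefore different.

(c) Assume (D) and let $\sigma=\theta K$ with $0<\theta<1$. The path $x\equiv x_0$, $w=e^{-t}e_1$ is defective. It has the multiplier $(1,\theta Ke_1)$, which satisfies (5.1). By Theorem 5.2(b), equivalence fails after some perturbation with global bounds $(\kappa,\ell)$. That perturbation preserves (C) and the growth slope. Since $\theta$ is arbitrary, the threshold $K$ in Theorem 5.2(a) cannot be replaced by $cK$ for any $c<1$.
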